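# On the Learnability of Counting Functions Beyond the Least Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Chen, Decatur and Homer learn a conjunction of $k$ disjunctions of counting functions (DOCFs) over $Z_N^n$, provided that $k$ is smaller than the least prime factor $\delta$ of $N$. We ask what happens once $k$ passes $\delta$. We show that the complexity is governed by the ratio $k/\delta$.

We first give an algorithm for every modulus that uses equivalence and membership queries and runs in time $\delta^{O((k/\delta)^2)}\mathrm{poly}(n,\log N)$. This is polynomial whenever $k=O(\delta)$. If computation is free, $k^{O(k/\delta)}\mathrm{poly}(n,\log N)$ queries suffice. For prime moduli we also make the exponent of the running time nearly linear in $k/\delta$. For $N=2$ the time is $2^{O(k\log k)}\mathrm{poly}(n)$.

We then prove two lower bounds: (1) with conjunctions of DOCFs as hypotheses, the complexity is $\delta^{\Omega(k/\delta)}$, both for fixed $N$ and for $k$ moderately larger than $\delta$, and (2) under standard hardness assumptions, no polynomial time algorithm exists when $\delta=n^{\Theta(1)}$ and $k/\delta\to\infty$, or when $N=2$ and $k=\omega(\log n)$, whatever hypotheses are used. The last statement separates DNF formulas over parities from ordinary DNF formulas.

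## 1 Introduction

The number of terms is a basic measure of the difficulty of learning a DNF formula. Blum and Rudich [9] learn $k$-term DNF with equivalence and membership queries in time $2^{O(k)}\mathrm{poly}(n)$. Alman, Nadimpalli, Patel and Servedio [1] improved this to $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$. Both algorithms change one variable at a time, which is informative because terms are aligned with the coordinates.

Bshouty, Chen, Decatur and Homer [10] studied an algebraic version of the problem in which terms are arbitrary cosets in $Z_N^n$. A single coset is learnable from equivalence queries (see also [17]). For $k$ cosets they gave an algorithm that requires $k<\delta(N)$, the least prime factor of $N$. Under this condition, a coset contained in the union lies inside one term, so membership queries can sort examples by term. This fails at $k=\delta(N)$, and for even $N$ the condition allows only one term.

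Several related results are known. For a prime modulus $p$, linearization as in [7] takes time $n^{O(kp)}$, and a union of $k$ hyperplanes is learnable in time polynomial in $n$, $p$ and $(p-1)^k$ [10]. González, Hermo and Lin [15] learn unions of arithmetic progressions that have a common element. Chen, De and Vijayaraghavan [11] study mixtures of two subspaces without queries.

In this paper we ask whether $\delta(N)$ marks a real boundary of learnability, and how fast the cost grows beyond it. The answer is expressed through
$$\Delta=\delta^{k/(\delta-1)}.$$
When $\delta=n^{\Theta(1)}$, the polynomial range extends to every constant multiple of $\delta$ and, in the two senses stated in the abstract, no further. When $N=2$, time $\mathrm{poly}(n)$ is achievable for $k=O(\log n/\log\log n)$ and, under standard assumptions, is not achievable for $k=\omega(\log n)$. In contrast, [1] handles almost $\log^2 n$ ordinary terms.

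Sections 2 and 3 give the definitions, a covering lemma and the learning model. In Section 4 we learn conjunctions of DOCFs for every modulus. The method keeps cosets in which some term is dense, which play the role of the stems in [9, 1]. In Section 5 we reduce the time to $\Delta^{O(\log k)}\mathrm{poly}(n,\log N)$ for prime moduli. In Section 6 we prove the lower bounds by showing that a few random DOCFs can check an entire computation. Section 7 lists the gaps that remain.

## 2 Preliminaries

### 2.1 Counting Functions via Cosets

A *counting function* on $Z_N^n$ has value 0 when a given congruence $\vec a\cdot\vec x\equiv c\pmod N$ holds, and value 1 otherwise. The zero set of a DOCF is therefore empty or a coset of a subgroup, and every coset arises from a DOCF with at most $n$ counting functions. We identify a conjunction of at most $k$ DOCFs with its zero set
$$W=L_1\cup\cdots\cup L_k,$$
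and call the cosets $L_i$ its *terms*. We assume $k\ge2$ and write $b=\lceil n\log N\rceil$. Logarithms have base 2.

For a coset $U$ and a point $x$, let $\langle U,x\rangle$ be the least coset containing both. Using integer normal forms, we can compute it in time $\mathrm{poly}(b)$. In the same time we can count, sample and test membership in a coset, and convert it to a DOCF.

We call $U\cap L_i$ the *trace* of $L_i$ on $U$. The term $L_i$ is *$Q$-dense* in $U$ if $|U\cap L_i|\ge |U|/Q$.

### 2.2 Parameters $\delta$, $d$ and $\Delta$

From now on let
$$\delta=\min(\delta(N),k+1),\qquad d=\lfloor k/(\delta-1)\rfloor,\qquad \Delta=\delta^{k/(\delta-1)}.$$
Since $x^{1/(x-1)}$ is decreasing, $k+1\le\Delta\le2^k$. Also $d\ge1$ and $\delta^d\le\Delta<\delta^{d+1}$.

The next lemma follows from Alon and Füredi [2] when $N$ is prime. Sambale [20] proves it with $2^k$ in place of $\Delta$ for all finite groups. Our proof adds an isolation step to the character method of Lettl and Sun [18].

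**Lemma 2.2.1.** *If a coset $U$ is not contained in a union $Y$ of at most $k$ cosets, then $|U\setminus Y|\ge|U|/\Delta$.*

**Proof.** We may assume that $U$ is a subgroup and $Y\subseteq U$. Put $S=U\setminus Y$. Choose a chain of subgroups $U=G_0>\cdots>G_m=0$ with prime indices $p_1,\dots,p_m$.

Starting with $C_0=U$, suppose that $e_t$ of the cosets of $G_t$ inside $C_{t-1}$ meet $S$. Among these, let $C_t$ be one containing the fewest points of $S$, and discard the others. Then $C_m=\{s\}$ with $s\in S$, and $\prod_t e_t\le|S|$.

We form a product $P(y)$ of two kinds of factors.

1. For each discarded coset $c+G_t$, take $1-\psi(y-c)$, where $\psi$ is a character of $U$ that is trivial on $G_t$ and nontrivial on $G_{t-1}$. Here $\psi(s-c)$ has order $p_t$.
2. For each of the cosets $a+H$ forming $Y$, take $1-\chi(y-a)$, where $\chi$ is trivial on $H$ and $\chi(s-a)\ne1$.

The function $P$ is nonzero exactly at $s$. It is a combination of characters with algebraic integer coefficients. Hence $P(s)=\sum_{y\in U}P(y)$ is $|U|$ times a nonzero algebraic integer.

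Let $\|\beta\|$ be the geometric mean of the absolute values of the conjugates of $\beta$. It is multiplicative, and is at least 1 on nonzero algebraic integers. For a root of unity $\omega\neq1$, the value $\|1-\omega\|$ is $p^{1/\varphi(p^a)}$ if $\omega$ has prime power order $p^a$, and is 1 otherwise. Therefore
$$|U|\le\|P(s)\|\le\Delta\prod_t p_t^{(e_t-1)/(p_t-1)}\le\Delta\prod_t e_t\le\Delta|S|.$$
The third inequality holds by convexity, since $1\le e_t\le p_t$. □

**Corollary 2.2.2** (also a consequence of [18]). *If $V\subseteq W$ is a coset and $x\in V$, then some term containing $x$ is $\Delta$-dense in $V$.*

**Proof.** Take a minimal family of terms covering $V$, and remove a member containing $x$. By Lemma 2.2.1, at least $|V|/\Delta$ points become uncovered. They all lie in the removed term. □

## 3 Learning Models

We use Angluin's model [3]. The learner knows $n$, $N$ and $k$. A membership query asks whether a point lies in $W$. An equivalence query proposes a set $h$, and receives "yes" or an arbitrary point on which $h$ and $W$ differ. The learner may be randomized, and must receive "yes" with probability at least $7/8$ for every target and teacher.

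By Lemma 2.2.1, we can decide whether a coset lies in $W$, with error probability $\epsilon$, from $O(\Delta\log(1/\epsilon))$ random membership queries. This test and the other randomized procedures below are repeated until a union bound covers all their calls. That costs a logarithmic factor, and we assume in the proofs that all these calls succeed.

## 4 Learning Conjunctions of DOCFs with Any Modulus

### 4.1 A Reduction to Dense Terms

Suppose that, for some $Q$, we have the following two procedures.

- $\mathrm{Cover}(U)$ returns a subset of $W$ containing the trace of every term that is $Q$-dense in the coset $U$.
- $\mathrm{Shrink}(U,x)$, for $x\in U\cap W$, returns a coset $V\ni x$ in which some term containing $x$ is $Q$-dense. Moreover, $|V|\ge|U\cap L_i|/Q$ for every term $L_i\ni x$ that is $Q$-dense in $U$.

Let $g$ be the least integer with $\delta^g\ge2Q^2$. The learner keeps a growing family of cosets, called *containers*, which is initially empty. It works in phases of $kg+1$ counterexamples.

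**The Learning Algorithm**

Step 1. Ask an equivalence query for the union of the stored sets $\mathrm{Cover}(U)$ over all containers $U$. Stop on "yes". Otherwise the counterexample $x$ lies in $W$.

Step 2. For each container $U$ of level $s<g$ created in the current phase, create the container $\langle U,x\rangle$ of level $s+1$.

Step 3. Let $V(x)$ be the largest of $\{x\}$ and the cosets $\mathrm{Shrink}(\langle U,x\rangle,x)$, over all containers $U$. Create the container $V(x)$ of level 0.

Step 4. Compute and store Cover for each new container, and go to Step 1.

**Lemma 4.1.1.** *The algorithm asks $O(k^2gb)$ equivalence queries and creates $O(kb(3k)^{g+1})$ containers.*

**Proof.** We first observe that if $L_i$ is $Q$-dense in $U$ and $x\in L_i$, then $L_i$ is $Q$-dense in $\langle U,x\rangle$. Indeed, place the origin in $U\cap L_i$. Then $\langle U,x\rangle+L_i=U+L_i$, so the index of the trace is unchanged. If also $x\notin U$, the trace grows by a factor of at least $\delta$.

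At the start of a phase, let $\nu_i$ be the largest size of a trace of $L_i$ on a container in which it is $Q$-dense. Put $\nu_i=0$ if there is no such container.

Give each counterexample $x$ of the phase a color $j$ such that $x\in L_j$ and $L_j$ is $Q$-dense in $V(x)$. The observation and the guarantee for Shrink give $|V(x)|\ge\nu_j/Q$. Hence
$$|V(x)\cap L_j|\ge\max(1,\nu_j/Q^2).$$

A complete phase has counterexamples $x_0,\dots,x_g$, in this order, of one color $j$. The algorithm creates $U_0=V(x_0)$ and $U_s=\langle U_{s-1},x_s\rangle$ for $1\le s\le g$, and $L_j$ is $Q$-dense in all of them. When $x_s$ arrives, the hypothesis contains $U_{s-1}\cap L_j$. Therefore $x_s\notin U_{s-1}$, and
$$|U_g\cap L_j|\ge\max(1,\delta^g\nu_j/Q^2)\ge\max(1,2\nu_j).$$

Since $\nu_j\le2^b$, there are at most $k(b+1)$ complete phases. Within a phase, a container is determined by at most $g+1$ of the $kg+1$ counterexamples. There are at most $(3k)^{g+1}$ such choices. □

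### 4.2 Finding Dense Terms

Let $U$ be a coset of a subgroup $K$, and let $V\subseteq U\cap W$ be a coset. The procedure *Greedy* repeats the following step $\lceil8Qb\rceil$ times and then returns $V$:

> Draw $u\in K$ uniformly. If $V+Z_Nu\subseteq W$, accept $u$ and replace $V$ by $V+Z_Nu$.

An accepted direction may prevent $V$ from growing along a term. The next lemma shows that a short correct start makes this unlikely.

**Lemma 4.2.1.** *Let $A_0\le A\le K$ be subgroups with $[K:A]\le Q$ and $x+A\subseteq U\cap W$. Let $\delta^{\tau-1}\ge8Q\Delta$, and let $t_1,\dots,t_\tau$ be independent and uniform in $A$. If Greedy starts from $x+A_0+\sum_iZ_Nt_i$, then its output contains $x+A$ with probability at least $1/2$.*

**Proof.** Compare the run with an ideal run that starts from $x+A$ and uses the same draws. The ideal run accepts every draw in $A$. Until the runs first disagree, the real coset is contained in the ideal one. So at the first disagreement the ideal run rejects and the real run accepts.

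Condition on the positions of the draws in $A$ and on the values of all other draws. This fixes the decisions of the ideal run. Consider a step at which it rejects $u$. There is a point $c$ with $c+A\not\subseteq W$ such that $c-x$ is a combination of $u$ and earlier accepted draws outside $A$. We may choose $c$ using only the conditioned data.

Let $t_1,\dots,t_\rho$ consist of the starting elements and the draws in $A$ so far. These are independent and uniform in $A$. If this step is the first disagreement, then $W$ contains all the points
$$c+t_1+\lambda_2t_2+\cdots+\lambda_\rho t_\rho,\qquad 0\le\lambda_i<\delta.$$
These points are uniform in $c+A$ and pairwise independent, because $1,\dots,\delta-1$ are units modulo $N$. By Lemma 2.2.1 and Chebyshev's inequality, they all lie in $W$ with probability at most $\Delta\delta^{1-\rho}$.

For each $\rho$, the expected number of draws outside $A$ made at that value of $\rho$ is at most $Q$. Thus the runs disagree with probability at most
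$$Q\Delta\sum_{\rho\ge\tau}\delta^{1-\rho}\le1/4.$$

Finally, while the draws in $A$ generate a proper subgroup of $A$, each new draw enlarges that subgroup with probability at least $1/(2Q)$. At most $b$ enlargements are needed. By Markov's inequality, the draws generate $A$ with probability at least $3/4$. □

**Theorem 4.2.2.** *For every $N$, conjunctions of $k$ DOCFs are learnable with membership queries and $O(k^2d\,n\log N)$ equivalence queries in time*
$$\delta^{O(d^2)}\,\mathrm{poly}(n,\log N).$$
*The hypotheses are conjunctions of DOCFs. In particular, for every constant $C$, the time is polynomial in $n$, $k$ and $\log N$ when $k\le C\delta(N)$.*

**Proof.** Take $Q=\Delta$ and $\tau=2d+6$. Given $U$, a trial draws $x\in U$ and $t_1,\dots,t_\tau\in K$ uniformly. If $x+\sum_iZ_Nt_i\subseteq W$, it runs Greedy from this coset.

By Lemma 4.2.1, the output contains the trace of a given $\Delta$-dense term with probability at least $\Delta^{-\tau-1}/2$. Repeated trials give a list of cosets in $W$ such that each of these traces lies inside a member of the list.

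Cover returns the union of the list. Shrink returns the largest member containing $x$, or $\{x\}$ if there is none. Its density guarantee is Corollary 2.2.2. Now apply Lemma 4.1.1 with $g\le2d+3$ and $k<\Delta<\delta^{d+1}$. □

The complement of a disjunction of $k$ negated counting functions is a conjunction of $k$ DOCFs. Thus $O(p)$ negations modulo a prime $p$ can be learned in time $\mathrm{poly}(n,p)$, whereas the bound in Corollary 6.1.5 of [10] is exponential in the number of negations.

### 4.3 Reducing the Number of Membership Queries

**Theorem 4.3.1.** *If computation is not charged, conjunctions of $k$ DOCFs are learnable with $k^{O(d)}\mathrm{poly}(n,\log N)$ queries. The hypotheses are conjunctions of at most that many DOCFs.*

**Proof.** Again take $Q=\Delta$. Given $U$, query $\Delta^3\mathrm{poly}(b)$ uniform points of $U$. A coset of index at most $\Delta^2$ in $U$ either lies in $W$ or has at least $|U|/\Delta^3$ points outside $W$. There are at most $N^{n(n+1)}$ cosets. So with high probability the sample determines the family $\mathcal F$ of all cosets of index at most $\Delta^2$ in $U$ that lie in $W$.

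Shrink returns the largest member of $\mathcal F$ containing $x$, or $\{x\}$ if there is none.

For Cover, let $X$ be the union of the members of $\mathcal F$ of index at most $\Delta$. It contains the traces of all $\Delta$-dense terms. By Corollary 2.2.2, each point of $X$ lies in a term whose trace belongs to $\mathcal F$. Hence at most $k$ members of $\mathcal F$ suffice to cover $X$. We find such members by exhaustive search and return their union.

Lemma 4.1.1 and $\Delta\le(k+1)^{d+1}$ complete the proof. □

## 5 A Faster Algorithm for Prime Moduli

The square in Theorem 4.2.2 comes from guessing $O(d)$ elements of a term at a cost of $\Delta$ each. Sampling from the uncovered part of $W$ lowers the cost of a guess to $k$, but the elements are no longer uniform in a term. We first remove this defect, which gives an approximate cover. We then use polynomials to make the cover exact.

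### 5.1 Approximate Covers

The next lemma uses the familiar fact that a distribution with nearly maximal additive energy is close to uniform on a coset (compare [14]).

**Lemma 5.1.1.** *Let $X$ have density at least $\theta$ in a coset of a finite abelian group $H$. Let $v_1,v_2,\dots$ be independent, each the difference of two independent uniform points of $X$. There is a stopping time $\sigma$ of expectation $O(\log(2/\theta))$ with the following property.*

*Let $A_0$ be generated by $v_1,\dots,v_\sigma$. There is a subgroup $A$, with $A_0\le A\le H$, such that a fresh difference plus a uniform element of $A_0$ takes each value in $A$ with probability at least $0.86/|A|$.*

**Proof.** At any time, let $A_0$ be generated by the differences drawn so far. Let $\mu$ be the law of a uniform point of $X$ plus a uniform element of $A_0$. Then
$$q(v)=\sum_y\mu(y)\mu(y+v)$$
is the law of a fresh difference plus a uniform element of $A_0$. Its maximum is $q(0)=\|\mu\|_2^2$. This value never increases, and it lies between $1/|H|$ and $1/|X|$.

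The set $S=\{v:q(v)\ge0.99\,q(0)\}$ is symmetric, contains 0, and is invariant under $A_0$. We stop as soon as $q(S)\ge0.9$.

Before that time, the next difference $v$ lies outside $S$ with probability at least $0.1$. In this case the new $\mu$ is an average of translates of $(\mu+\mu(\cdot+v))/2$. So the new value of $q(0)$ is at most $(q(0)+q(v))/2\le0.995\,q(0)$. This proves the bound on the expectation.

Now consider the stopping time. We have $\|\mu-\mu(\cdot+v)\|_2^2=2(q(0)-q(v))$, so the triangle inequality gives $q\ge0.96\,q(0)$ on $A=S-S$. Hence
$$|S|\ge0.9/q(0),\qquad |A|\le1/(0.96\,q(0))<1.5|S|.$$

Freiman's argument now shows that $A$ is a subgroup. Any two sets $S-s$ with $s\in S$ lie in $A$, so $|S\cap(S+v)|>|S|/2$ for every $v\in A$. Thus $S+v$ meets $S+v'$ for all $v,v'\in A$, which gives $v-v'\in A$.

Finally, $q\ge0.96\cdot0.9/|S|\ge0.86/|A|$ on $A$. □

**Lemma 5.1.2.** *Given a coset $U$ and $\epsilon\le1/\Delta$, we can find $O(k\log(1/\epsilon))$ cosets in $U\cap W$ that cover all but $\epsilon|U|$ points of $U\cap W$. The time is $(1/\epsilon)^{O(\log k)}\mathrm{poly}(b)$.*

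**Proof.** Let $R$ be the part of $U\cap W$ not yet covered. By sampling, we either establish $|R|\le\epsilon|U|$ and stop, or establish $|R|\ge\epsilon|U|/2$. In the second case we can sample from $R$ by rejection. For some $i$, the set $X=R\cap L_i$ has size at least $|R|/k$.

Apply Lemma 5.1.1 to $X$ inside the trace of $L_i$, with $\theta=\epsilon/(2k)$. For some $\sigma_0=O(\log(1/\epsilon))$, the stopping time is at most $\sigma_0$ with probability at least $1/2$.

A fresh difference lies in $A$ with probability at least $0.86$. Hence some coset of $A$ contains at least $0.86|X|$ points of $X$. This coset lies in $L_i$ and has index at most $3k/\epsilon$ in $U$. Choose $\tau=O(\log(1/\epsilon))$ as required by Lemma 4.2.1 for $Q=3k/\epsilon$.

A trial chooses $\sigma\in\{0,\dots,\sigma_0\}$ uniformly. It draws from $R$ a point $x$ and $\sigma+\tau$ pairs of points. It forms the coset through $x$ generated by the differences of the pairs and, if this coset lies in $W$, runs Greedy. Consider the following events in turn, each conditional on the previous ones.

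1. All points drawn lie in $X$. This has probability at least $k^{-2\sigma_0-2\tau-1}$, whatever $\sigma$ is.
2. The chosen $\sigma$ is the stopping time. Together with the first event, this has probability at least $k^{-2\sigma_0-2\tau-1}/(2\sigma_0+2)$.
3. The point $x$ lies in the coset of $A$ just described, and the last $\tau$ differences, modulo $A_0$, come from the uniform component on $A$ given by Lemma 5.1.1. This has probability at least $0.86^{\tau+1}$.

Lemma 4.2.1 then applies. So with probability $k^{-O(\log(1/\epsilon))}$, the output covers at least $0.86|R|/k$ points of $R$. We repeat the trial, estimate the coverage of each output by sampling, and keep one that covers at least $|R|/(2k)$ points. After $O(k\log(1/\epsilon))$ rounds we stop. □

### 5.2 From Approximate to Exact Covers

Let $N=p$ be prime with $p\le k+1$, so that $\delta=p$. Let $U=x+K$ be a coset and $Y\subseteq W$. Choose $t_1,\dots,t_r\in K$ independently and uniformly, and put $\phi(\lambda)=x+\sum_i\lambda_it_i$ for $\lambda\in Z_p^r$.

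We say that $x$ *passes* if every polynomial of degree at most $k$ that vanishes on $\{\lambda\ne0:\phi(\lambda)\in Y\}$ also vanishes at 0. Linear algebra decides this in time $p^{O(r)}$, once membership of these points in $Y$ is known.

**Lemma 5.2.1.**

1. *If $x\notin W$, then $x$ never passes.*
2. *If no term containing $x$ is $10kp^r$-dense in $U$, then $x$ passes with probability at most $0.1$.*
3. *Suppose that a term containing $x$ is $Q$-dense in $U$, that $p^r>Q\Delta$, and that $Y$ misses at most $|U|/(10p^r)$ points of $U\cap W$. Then $x$ passes with probability at least $0.9$.*

**Proof.** For each term not containing $x$, choose an affine form that vanishes on its preimage under $\phi$ but not at 0. The product of these forms proves (1).

For $\lambda\ne0$, the point $\phi(\lambda)$ is uniform in $U$. In case (2), with probability at least $0.9$, none of these points lies in a term containing $x$. The same product then shows that $x$ fails.

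In case (3), with probability at least $0.9$, none of these points lies in $W\setminus Y$. The preimage of the dense term is a linear subspace of size at least $p^r/Q>\Delta$. Its dimension $e$ therefore satisfies $e(p-1)>k$. A polynomial of degree less than $e(p-1)$ sums to zero over this subspace. If it vanishes at all nonzero points of the subspace, it also vanishes at 0. □

**Theorem 5.2.2.** *For prime $N$, conjunctions of $k$ DOCFs are learnable with equivalence and membership queries in time $\Delta^{O(\log k)}\mathrm{poly}(n,\log N)$, with circuits as hypotheses. For $N=2$ the time is $2^{O(k\log k)}\mathrm{poly}(n)$.*

**Proof.** If $N>k+1$, use Theorem 4.2.2. Otherwise write $N=p$, and take $Q=\Delta^C$ for a large absolute constant $C$.

*Cover.* Let $r$ be least with $p^r>Q\Delta$. Obtain $Y$ from Lemma 5.1.2 with $\epsilon=1/(10p^r)$. Fix $O(b)$ random tuples $(t_1,\dots,t_r)$, and return the set of all $x\in U$ that pass for at least one tuple. Membership in this set can be computed without queries. Parts (1) and (3) of Lemma 5.2.1, with a union bound over $x$, give the guarantee.

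*Shrink.* Obtain $V_1,V_2,\dots$ from Lemma 5.1.2 with $\epsilon=1/(2Q\Delta)$. Let $m=O(k\log(Q\Delta))$ bound their number. Put $Q_0=2m\Delta^2$, and let $r$ be least with $p^r>Q_0\Delta$.

Translate each $V_a$ so that it contains $x$. In each translate, test $x$ repeatedly with $Y=W$, using membership queries. Return the largest translate in which a majority of the tests pass, or $\{x\}$ if there is none.

Since $k,p\le\Delta$, for large $C$ we have $10kp^r\le20kpm\Delta^3\le Q$. Part (2) of Lemma 5.2.1 therefore gives the density guarantee.

For the size guarantee, let $L_i$ have the largest trace on $U$ among the terms containing $x$. We may assume that it is $Q$-dense. Obtain $X$ from $U\cap L_i$ by removing all terms with strictly larger traces. Since $x\in X$, Lemma 2.2.1 gives
$$|X|\ge|U\cap L_i|/\Delta\ge2\epsilon|U|.$$
Hence some $V_a$ contains at least $|U\cap L_i|/(2m\Delta)$ points of $X$.

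Apply Corollary 2.2.2 at one of these points. A term through that point has a trace on $U$ no larger than that of $L_i$, so $|V_a|\le\Delta|U\cap L_i|$. It follows that $L_i$ is $Q_0$-dense in $V_a$, and therefore in its translate through $x$. This translate is accepted by part (3), and its size is at least $|U\cap L_i|/Q$.

Finally apply Lemma 4.1.1. Here $g=O(d)$ and $k^{O(d)}\le\Delta^{O(\log k)}$. □

## 6 Lower Bounds for Conjunctions of DOCFs

Let $p=\delta(N)$. We construct targets in $Z_p^n$ and take their preimages under reduction modulo $p$. Images and preimages of cosets are cosets, so this preserves the least number of terms needed to represent a set.

### 6.1 Checking a Computation with Few DOCFs

Consider a circuit of NAND gates with $u$ wires. A *record* is a pair $(z,zz^T)$, where $z\in\{0,1\}^u$ lists the wire values in an accepting evaluation.

Let $\Lambda$ be the affine space of pairs $(z,\Gamma)\in Z_p^u\times Z_p^{u\times u}$ such that $\Gamma_{ii}=z_i$ for all $i$, the output wire has value 1, and $z_l=1-\Gamma_{ij}$ for each gate with inputs $i,j$ and output $l$. The records are exactly the points of $\Lambda$ with $\Gamma=zz^T$.

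We test this last equation by the product check of [5]. Its use with secret linear queries, and with answers confined to a short interval, is known from linear proof systems [8, 6]. For us, the short interval makes a check cost only $O(p)$ terms.

**Lemma 6.1.1.** *Assume one of the following:*

*(I) $p$ is fixed and $k$ is sufficiently large;*

*(II) $p\ge2^8$, $k\ge8p$ and $u\le p^{1/8}$.*

*There is a random union $R\subseteq\Lambda$ of at most $k/2$ cosets that contains no record, and that misses each other point of $\Lambda$ with probability at most $\Delta^{-c}$. The constant $c>0$ depends on $p$ in (I) and is absolute in (II).*

**Proof.** Put $M=2$ in case (I) and $M=\lfloor p^{1/8}\rfloor$ in case (II). A check draws $a,a'\in\{0,\dots,M-1\}^u$ uniformly and forms the linear map
$$(z,\Gamma)\mapsto(a\cdot z,\ a'\cdot z,\ a^T\Gamma a')\in Z_p^3.$$

In case (I), it rejects the triples that are not of the form $(s,t,st)$. There are at most $p^3$ of them.

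In case (II), it rejects all triples except those of the form $(s,t,st)$ with $0\le s,t<M^2$. The rejected triples outside the box $[0,M^2)^2\times[0,M^4)$ form a union of at most $3p$ planes. The box itself has $M^8\le p$ points. So the rejected set is a union of at most $4p$ cosets.

In neither case is a record rejected. If $\Gamma\ne zz^T$, then $a^T(\Gamma-zz^T)a'=0$ with probability at most $1-(1-1/M)^2\le M^{-1/3}$.

Let $R$ be the set of points of $\Lambda$ rejected by at least one of $\lfloor k/(2p^3)\rfloor$ independent checks in case (I), or $\lfloor k/(8p)\rfloor$ in case (II). The bound follows from $\Delta=p^{k/(p-1)}$. □

### 6.2 An Unconditional Lower Bound

As in the lower bound of Hellerstein and Raghavan for DNF [16], we construct a set that needs many terms, although no small collection of examples proves this.

**Theorem 6.2.1.** *There is a constant $\eta>0$ with the following property. Suppose that $N$ is fixed and $k$ is large, or that $p=\delta(N)$ is large and $8p\le k\le p^{1+\eta}$. Then, for some $n=(\log\Delta)^{O(1)}$, every learner whose hypotheses are conjunctions of fewer than $\Delta$ DOCFs needs $\Delta^{\Omega(1)}$ queries.*

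**Proof.** Put $r=\lceil\log\Delta\rceil$ and $w=5r^2$. For a length $s$ chosen below, let $\beta_1,\dots,\beta_s$ be the first $s$ elements, in base-$p$ order, of the field of size $p^{\lceil\log_ps\rceil}$. For $y\in Z_p^s$ define
$$Hy=\Big(\sum_jy_j\beta_j^i\Big)_{0\le i<w}.$$
By the Vandermonde determinant, a nonzero vector in the kernel of $H$ has more than $w$ nonzero entries.

Take a circuit that accepts exactly the increasing lists of $r$ indices in $\{1,\dots,s\}$. Let it also compute the binary digits of the $Z_p$-coordinates of $Hy'$, where $y'$ is the indicator vector of the list. It needs $u=\mathrm{poly}(r,\log s,\log p)$ wires. Put $D=u+u^2$.

Since $\log p\le r$, we can choose $s=\mathrm{poly}(r)$ with $s\ge2r(D+1)$. Let $n=s+D$. For small enough $\eta$, Lemma 6.1.1 applies in both cases.

Let $\Lambda'$ consist of the triples $(y,z,\Gamma)$ such that $(z,\Gamma)\in\Lambda$ and $Hy$ equals the value encoded by the digit wires of $z$. These conditions are affine. We divide the points of $\Lambda'$ into three types:

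- *invalid*, if $(z,\Gamma)$ is not a record;
- *light*, if it is a record whose list has indicator vector $y'=y$;
- *heavy*, if it is a record and $y'\ne y$.

At a heavy point, $y$ has more than $w-r$ nonzero entries. Let $W_*$ consist of the invalid points and the light points.

*The set $W_*$ needs at least $\Delta$ terms.* Let $V\subseteq W_*$ be a coset containing a light point. No nonzero direction of $V$ changes only $y$, since that direction would lead to a heavy point. Hence $\dim V\le D$.

The $y$-parts of points of $V$ are therefore determined by some set of at most $D$ coordinates. So $V$ has at most $(D+1)^r$ light points. The total number of light points is $\binom sr\ge(s/r)^r\ge2^r(D+1)^r$, and $2^r\ge\Delta$.

*A random target agrees with $W_*$ at any given point with high probability.* Choose $\lfloor k/2\rfloor$ independent sets $I_t$, each containing every index independently with probability $1/(2r)$. Let $W$ consist of the points of $\Lambda'$ for which $(z,\Gamma)\in R$ or $y$ vanishes on some $I_t$. This is a union of at most $k$ cosets.

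An invalid point is missed with probability at most $\Delta^{-c}$. A light point is missed with probability at most $2^{-\lfloor k/2\rfloor}$. A heavy point is included with probability at most $ke^{-(w-r)/(2r)}\le1/\Delta$. Thus $W$ and $W_*$ differ at any given point with probability $\Delta^{-\Omega(1)}$.

Now fix the learner's coins and answer its first $q$ queries according to $W_*$. Every hypothesis has a counterexample, and we return the first one in a fixed order. The transcript involves at most $q$ points and does not depend on $W$. With probability at least $1-q\Delta^{-\Omega(1)}$, it is a legal transcript for $W$ in which no query is answered "yes". Averaging over the coins proves the theorem. □

Together with Theorem 4.3.1, this shows that for $8p\le k\le p^{1+\eta}$ the optimal cost, counting queries and hypothesis size, is $p^{\Theta(k/p)}$ up to factors polynomial in $n$ and $\log N$. For fixed $N$ it lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.

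### 6.3 The Hardness Result for Arbitrary Hypotheses

We use two assumptions.

**(A)** There are one-way functions secure against polynomial size circuits. By Rompel [19], there is then a signature scheme for which such circuits, given signatures of messages they choose, can sign a new message only with negligible probability. Signing can be made deterministic with a pseudorandom function.

**(B)** For no $t(v)=\omega(\log v)$ is $t(v)$-term DNF on $v$ variables pac-learnable in polynomial time from random examples alone. Daniely and Shalev-Shwartz [12] derive (B) from their assumption on refuting random $K$-SAT. Daniely and Vardi [13] derive it from local pseudorandom generators with polynomial stretch.

Angluin and Kharitonov [4] used signatures to make membership queries useless, spending terms on every gate of the verifier. Lemma 6.1.1 removes that cost.

**Theorem 6.3.1.** *Assume (A) and (B). Let $N$ and $k$ be computable in time $\mathrm{poly}(n)$, with $k\le n^{O(1)}$. Suppose that either*

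1. *$N$ is fixed and $k=\omega(\log n)$, or*
2. *$\delta(N)\ge n^{\Omega(1)}$ and $k/\delta(N)\to\infty$.*

*Then conjunctions of $k$ DOCFs are not learnable in polynomial time with equivalence and membership queries, even with arbitrary circuits as hypotheses.*

**Proof.** In both cases $\Delta=n^{\omega(1)}$. Suppose that a learner runs in time $T=\mathrm{poly}(n)$. We pac-learn an unknown DNF formula $f$ on $v$ variables.

Generate signature keys with security parameter $v$. The verification circuit has $u=\mathrm{poly}(v)$ wires. Take $n$ to be a fixed power of $v$, large enough that $n\ge u+u^2$ and, in the second case, $u\le p^{1/8}$. The extra coordinates are ignored. We allow $f$ to have $\lfloor k/2\rfloor=\omega(\log v)$ terms.

Let $W$ be the union of $R$ and the points of $\Lambda$ whose message wires satisfy a term of $f$. Here the literals are read as equations $z_i=1$ or $z_i=0$. This is a union of at most $k$ cosets. Let $E(x)$ be the record obtained by verifying the signature of $x$. Then $E(x)\in W$ if and only if $f(x)=1$.

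Run the learner for at most $T$ steps. Answer a membership query, after reducing it modulo $p$, as follows.

- For a point outside $\Lambda$, answer that it is outside $W$.
- For a point of $\Lambda$ that is not a record, answer that it is in $W$.
- For a record whose message has been drawn as an example, use the label of that example.
- For any other record, abort.

For an equivalence query $h$, draw $O(\epsilon^{-1}\log T)$ fresh examples of $f$, where $\epsilon$ is the desired error. If $h\circ E$ errs on one of them, say $x$, return $E(x)$. Otherwise stop and output $h\circ E$.

An abort exhibits a signature on a new message, so it has negligible probability by (A). The labeled examples can be hardwired into the forging circuit.

The simulation never uses $R$. Hence, over the choice of $R$, some membership answer is wrong with probability at most $T\Delta^{-c}=o(1)$.

Apart from these events, the learner sees a legal teacher for $W$. So with probability at least $7/8-o(1)$, some hypothesis passes its test. By a union bound, with probability at least $0.99$ no hypothesis of error greater than $\epsilon$ passes. This contradicts (B). □

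Thus, when $\delta(N)=n^{\Theta(1)}$, the range $k=O(\delta(N))$ in Theorem 4.2.2 is best possible under (A) and (B).

## 7 Open Problems

1. Is time $\Delta^{O(1)}\mathrm{poly}(n,\log N)$ achievable? Our exponent is larger by a factor of $d$ in general, and by a factor of $\min(d,\log k)$ for prime moduli. For $N=2$, this asks whether $O(\log n)$ terms can be learned in polynomial time.

2. Does Theorem 5.2.2 hold for composite moduli, or with conjunctions of DOCFs as hypotheses? Primality enters only through Lemma 5.2.1.

3. Does Theorem 6.2.1 hold with an absolute constant in the exponent for all $k\ge8\delta(N)$? We have proved it for fixed moduli and for $k\le\delta(N)^{1+\eta}$.

## References

[1] J. Alman, S. Nadimpalli, S. Patel, R. Servedio, "Faster exact learning of k-term DNFs with membership and equivalence queries", arXiv:2507.20336, 2025.

[2] N. Alon, Z. Füredi, "Covering the cube by affine hyperplanes", *European J. Combin.*, 14, 1993.

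[3] D. Angluin, "Queries and concept learning", *Machine Learning*, 2, 1988.

[4] D. Angluin, M. Kharitonov, "When won't membership queries help?", *J. Comput. System Sci.*, 50, 1995.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems", *J. ACM*, 45, 1998.

[6] O. Barta, Y. Ishai, R. Ostrovsky, D. Wu, "On succinct arguments and witness encryption from groups", *CRYPTO*, 2020.

[7] A. Bertoni, N. Cesa-Bianchi, G. Fiorino, "Efficient learning with equivalence queries of conjunctions of modulo functions", *Inform. Process. Lett.*, 56, 1995.

[8] N. Bitansky, A. Chiesa, Y. Ishai, R. Ostrovsky, O. Paneth, "Succinct non-interactive arguments via linear interactive proofs", *TCC*, 2013.

[9] A. Blum, S. Rudich, "Fast learning of k-term DNF formulas with queries", *J. Comput. System Sci.*, 51, 1995.

[10] N. Bshouty, Z. Chen, S. Decatur, S. Homer, "On the learnability of counting functions". See also "On the learnability of $Z_N$-DNF formulas", *COLT*, 1995.

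[11] A. Chen, A. De, A. Vijayaraghavan, "Learning a mixture of two subspaces over finite fields", arXiv:2010.02841, 2020.

[12] A. Daniely, S. Shalev-Shwartz, "Complexity theoretic limitations on learning DNF's", *COLT*, 2016.

[13] A. Daniely, G. Vardi, "From local pseudorandom generators to hardness of learning", *COLT*, 2021.

[14] J. Fournier, "Sharpness in Young's inequality for convolution", *Pacific J. Math.*, 72, 1977.

[15] E. González, M. Hermo, A. Lin, "Learning unions of intersecting affine modules in one dimension with queries", *ISSAC*, 2026.

[16] L. Hellerstein, V. Raghavan, "Exact learning of DNF formulas using DNF hypotheses", *J. Comput. System Sci.*, 70, 2005.

[17] D. Helmbold, R. Sloan, M. Warmuth, "Learning integer lattices", *SIAM J. Comput.*, 21, 1992.

[18] G. Lettl, Z.-W. Sun, "On covers of abelian groups by cosets", *Acta Arith.*, 131, 2008.

[19] J. Rompel, "One-way functions are necessary and sufficient for secure signatures", *STOC*, 1990.

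[20] B. Sambale, "On the complement of a union of cosets", arXiv:2609.09052, 2026.
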